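# A Mixed Line Search Can Destroy the Convergence of Smoothing Newton Iterates for Monotone Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Huang proved that their smoothing Newton method with a mixed line search generates, on a solvable smooth monotone weighted complementarity problem, a bounded sequence whose accumulation points are solutions. We show that this cannot be improved to convergence of the whole sequence, even for linear problems with a symmetric positive semidefinite matrix and a strictly complementary solution. For every constant value $\eta\in(0,1]$ of the averaging parameter of the line search, we construct such a problem, with zero weight vector, whose solution set is a bounded polygon. From an open set of starting points, with a small initial smoothing parameter and the authors' choice of the parameter $\rho$, the residual decays geometrically while the iterates travel around the polygon forever. With the monotone line search, the same runs converge. The dimension two is optimal: on a monotone linear problem with a strictly complementary solution and a solution set of dimension at most one, every run converges.

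## 1. Introduction

Given $f:\Re^n\to\Re^n$ and $w\in\Re^n_+$, the weighted complementarity problem (WCP) asks for a pair $(s,t)$ with

$$s\ge0,\qquad t=f(s)\ge0,\qquad s_it_i=w_i\quad(i=1,\dots,n).\tag{1}$$

Its linear form is due to Potra [2]. Jiang and Huang [1] solve (1) by a smoothing Newton method built on the framework of [3] and the smoothing function of [4]. The distinctive part of their method is a line search that alternates between a monotone test and an averaged nonmonotone test of the kind used in [5, 6]. If $f$ is continuously differentiable and monotone and (1) is solvable, their iterates are bounded and accumulate only at solutions. For $w=0$, the earlier method of [3] is known to find maximally complementary solutions.

It is natural to expect the whole sequence to converge, at least for affine $f$. Tang and Zhang [7] proved such convergence for another nonmonotone smoothing Newton method for the WCP, under additional assumptions weaker than nonsingularity of the Jacobian. Qian et al. [8] proved that averaged line searches preserve whole-sequence convergence of descent methods on Kurdyka–Łojasiewicz functions. The nonconvergence examples of Bolte and Pauwels [9] and Tao [10] concern other methods and use specially interpolated nonlinear functions. With linear data, failure and chaos are known for affine scaling methods with long steps [11, 12].

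We work under the following favorable assumption.

**Assumption 1.** $f(s)=Ns+p$ with $N$ positive semidefinite, not necessarily symmetric, and (1) has a solution $(s^*,t^*)$ with $s^*+t^*>0$.

We determine the largest dimension of the solution set for which this assumption guarantees convergence. In dimension at most one, every run converges (Theorem 1). In dimension two, every constant averaging parameter $\eta>0$, however small, fails on some problem (Theorem 2). The failure occurs from an open set of starting points, for all small initial smoothing parameters, with $\rho$ chosen as in the experiments of [1]. The convex hull of the accumulation points can cover any prescribed fraction, less than one, of the solution set. The line search is responsible, since the same runs converge when its nonmonotone part is switched off.

The reference value of the line search also appears in the Newton equation. We show that it thereby sets the step length of a hidden Newton iteration for a barrier function on the solution set. In our runs, monotone iterations barely move along this set, while each nonmonotone iteration takes a step of length about $\eta^2/(1+\eta^2)$. We then build a polygon on which steps of this length have an attracting cycle. The general strategy of fixing a cycle first and then solving for the function is familiar from first-order methods; see Goujaud et al. [13].

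Section 2 recalls the method and derives the hidden iteration. Sections 3 and 4 prove the two theorems, and Section 5 concludes.

We write $r=(\nu,s,t)$ and $r^k=(\nu_k,s^k,t^k)$. Scalar operations and inequalities act on vectors componentwise. For a real function $F$, the gradient and Hessian are $F'$ and $F''$.

## 2. The Smoothing Newton Method near the Solution Set

Define $G_w(r):=(\nu,\ t-f(s),\ \Phi(r))$, where

$$\Phi_i(r):=(1+\nu)(s_i+t_i)-\sqrt{(1-\nu)^2(s_i-t_i)^2+4w_i+4\nu}.$$

**Algorithm 1** (Jiang and Huang [1]).

*Step 0.* Choose $\delta,\sigma\in(0,1)$, an integer $M\ge1$, $\eta_0\in[0,1]$, a point $r^0$ with $\nu_0>0$, and $\rho>1$ with $\|G_w(r^0)\|\le\rho\nu_0$. Put $C^0:=\|G_w(r^0)\|$, $e^0:=(1,0,\dots,0)$, and $k:=0$.

*Step 1.* Solve

$$G_w(r^k)+G_w'(r^k)\,dr^k=(C^k/\rho)\,e^0.\tag{2}$$

*Step 2.* Put $r^{k+1}:=r^k+\gamma_kdr^k$, with the largest $\gamma_k\in\{1,\delta,\delta^2,\dots\}$ for which

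$$\|G_w(r^{k+1})\|\le[1-\sigma(1-1/\rho)\gamma_k]\,C^k.\tag{3}$$

*Step 3.* Let all sums run over $0\le i\le\min\{k,M\}$. If $\sum_i\eta_{k-i}(C^{k-i}-C^k)>0$, put $\eta_{k+1}:=0$. Otherwise choose $\eta_{k+1}\in(0,1]$. Put

$$C^{k+1}:=\frac{\eta_{k+1}\sum_i\eta_{k-i}C^{k-i}+\|G_w(r^{k+1})\|}{1+\eta_{k+1}\sum_i\eta_{k-i}},$$

increase $k$ by one, and return to Step 1.

We have omitted an undefined term of index $-1$ at $k=0$. We have also omitted the stopping test $G_w(r^k)=0$, which is never met because $\nu_k>0$. The *monotone version* is obtained by putting $\eta_k:=0$ for all $k$.

For continuously differentiable monotone $f$, the matrix $G_w'(r)$ is nonsingular when $\nu>0$, and the algorithm is well defined [1, Proposition 1 and Lemma 2]. If (1) is also solvable, then $\{r^k\}$ is bounded and $G_w(r^k)\to0$ [1, Theorem 1 and its proof].

**Lemma 1.** *Let $\zeta_k:=\eta_{k-1}\eta_k$ for $k\geq1$.*

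*(a) In both versions, $\{C^k\}$ is strictly decreasing, $\{\nu_k\}$ is nonincreasing, $0<\nu_k\le\|G_w(r^k)\|\le C^k\le\rho\nu_k$, and*

$$C^{k+1}=\frac{\zeta_{k+1}C^k+\|G_w(r^{k+1})\|}{1+\zeta_{k+1}}.\tag{4}$$

*(b) In Algorithm 1 with $\eta_0>0$, we have $\zeta_k>0$ if and only if $k\equiv1\pmod{M+3}$.*

*Proof.* (a) Suppose that the claims hold up to index $k$. The test sum in Step 3 then vanishes exactly when $\eta_{k-i}=0$ for $1\le i\le\min\{k,M\}$, and it is positive otherwise. This gives (4). By (3), $\|G_w(r^{k+1})\|\le C^{k+1}<C^k$. The first row of (2) gives $C^k/\rho\le\nu_{k+1}\le\nu_k$, which completes the induction.

(b) By the same description of the test, $\{\eta_k\}$ consists of two positive terms followed by $M+1$ zeros, and this pattern repeats. $\square$

The quantity that governs the iteration is

$$\theta_k:=\frac{C^k}{\rho\nu_k}\in[1/\rho,\,1].$$

Let Assumption 1 hold. Put $P:=\{i:w_i>0\}$ and $Z:=\{i:w_i=0\}$. Since $\Phi_i$ is symmetric in $s_i$ and $t_i$, we may interchange their names where necessary so that $s_Z^*>0$ and $t_Z^*=0$. The graph of $f$ becomes an affine space $\Gamma$ on which

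$$(s-s')^\top(t-t')\ge0.\tag{5}$$

For any solution $(s,t)$, each product $(s_i-s_i^*)(t_i-t_i^*)$ is nonpositive, so (5) forces all of them to vanish. Thus every solution belongs to

$$\mathcal A:=\{(s,t)\in\Gamma:\ t=t^*,\ s_P=s_P^*\}.$$

Let $l:=\dim\mathcal A$ and suppose that $l\ge1$. Parametrize $\mathcal A$ by an affine map $z(x)$, $x\in\Re^l$, with $s_Z=Ax+b$, where $A$ has full column rank. The solution set is $z(\overline D)$, where $D:=\{x:Ax+b>0\}$, and it has dimension $l$. Applying (5) to $(s,t)$ and $z(x)$ for all $x$ gives

$$A^\top t_Z=0\quad\text{on }\Gamma.\tag{6}$$

For $x\in D$, define

$$\psi(\alpha):=\tfrac12\alpha^2-\log\alpha,\qquad \Psi(x):=\sum_{i\in Z}\psi\big((Ax+b)_i\big),\qquad d_\Psi(x):=-\Psi''(x)^{-1}\Psi'(x).\tag{7}$$

The function $\Psi$ is strongly convex and has compact level sets in $D$. Let $x^*$ be its minimizer. For any $r$, put

$$x(r):=(A^\top A)^{-1}A^\top(s_Z-b),\qquad \Delta(r):=\nu+\|(s,t)-z(x(r))\|,$$

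and write $x^k:=x(r^k)$ and $\Delta_k:=\Delta(r^k)$.

For $i\in Z$, rationalizing the square root gives

$$\Phi_i=2(t_i+\nu g_i),\qquad g_i(r):=s_i-\frac{2}{(1-\nu)(s_i-t_i)+\sqrt{(1-\nu)^2(s_i-t_i)^2+4\nu}}.\tag{8}$$

The function $g_i$ is smooth near every point with $\nu=0$ and $s_i>t_i$, where it equals $s_i-1/(s_i-t_i)$.

**Lemma 2.** *Let $\mathcal K\subset D$ be compact and convex. Suppose that $x^k\in\mathcal K$ and that $\Delta_k$ is sufficiently small. Then:*

*(a) $\Delta_k=O(C^k)$.*

*(b) $x(r^k+dr^k)=x^k+\theta_kd_\Psi(x^k)+O(\Delta_k)$ and $\Delta(r^k+dr^k)=O(\nu_k+\Delta_k^2)$.*

*(c) If $\gamma\in(0,1]$ and $x(r^k+\gamma dr^k)\in\mathcal K$, then*

$$\|G_w(r^k+\gamma dr^k)\|\le\big[1-\gamma+\gamma/\rho+\gamma^2\,O(1/\rho+\Delta_k)\big]C^k.$$

*The smallness threshold and all constants depend only on the problem and on $\mathcal K$.*

*Proof.* We drop the index $k$. The map $\Phi_P$ is smooth near $(0,s_P^*,t_P^*)$. Its partial derivatives there with respect to $s_P$ and $t_P$ are positive diagonal matrices $U$ and $V$. Put $L(s,t):=U(s_P-s_P^*)+V(t_P-t_P^*)$.

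By (5), a point of $\Gamma$ with $t_Z=0$ and $L=0$ lies in $\mathcal A$. All these conditions are affine, so

$$\|(s,t)-z(x(r))\|=O\big(\operatorname{dist}((s,t),\Gamma)+\|t_Z\|+\|L(s,t)\|\big).\tag{9}$$

(a) We have $\Phi_Z=2t_Z+O(\nu)$ and $\Phi_P=L+O(\nu+\Delta^2)$. Hence (9) gives $\Delta=O(\|G_w(r)\|+\Delta^2)$, and the last term can be absorbed.

(b) Write $r^+:=r+dr=(\theta\nu,s^+,t^+)$. By (2), $(s^+,t^+)\in\Gamma$. Put $\xi:=x(r^+)-x$ and $\Delta':=\|(s^+,t^+)-z(x+\xi)\|$. Then $d\nu$, $dt$, $ds_P$, and $ds_Z-A\xi$ are all $O(\Delta+\Delta')$.

By (8), the $Z$-rows of (2) read

$$t_Z^+=-\nu\,[\theta g(r)+g'(r)dr].\tag{10}$$

Evaluating $\psi'$ and $\psi''$ at $Ax+b$, we obtain

$$-t_Z^+/\nu=\theta\psi'+\operatorname{diag}(\psi'')A\xi+O(\Delta+\Delta'+\Delta\|\xi\|).\tag{11}$$

The $P$-rows give $L(s^+,t^+)=O(\nu+\Delta^2+\Delta\Delta')$. Insert both estimates in (9) at $r^+$ and absorb the terms containing $\Delta'$. This yields

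$$\Delta'=O\big(\nu(1+\|\xi\|)+\Delta^2\big).$$

Now multiply (11) by $A^\top$ and use (6):

$$\theta\Psi'(x)+\Psi''(x)\xi=O\big(\Delta(1+\|\xi\|)\big).$$

Thus $\xi=O(1)$, and both claims follow.

(c) By (b), $\|dr\|=O(\theta+\Delta)$, and $|d\nu|\le\nu$. Along the segment from $r$ to $r+\gamma dr$, the second derivative of $\Phi_Z$ in the direction $dr$ is therefore $O(\nu(\theta+\Delta))$, by (8). That of $\Phi_P$ is $O(\Delta^2)$. Both are $O((1/\rho+\Delta)C)$, because $\nu\theta=C/\rho$ and $\nu\le\Delta=O(C)$. The other components of $G_w$ are affine. Taylor's formula and (2) complete the proof. $\square$

## 3. Convergence of Algorithm 1 for Solution Sets of Dimension at Most One

**Theorem 1.** *Let Assumption 1 hold, and let the solution set of (1) have dimension at most one. Then $\{(s^k,t^k)\}$ converges to a solution, for every starting point and every admissible choice of the parameters of Algorithm 1. If the dimension is one, the limit is $z(x^*)$.*

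*Proof.* A unique solution is covered by [1, Theorem 1], so let $l=1$. We proceed in three parts.

*Part 1. The accumulation points lie in $z(D)$.* For $w=0$, this is the maximal complementarity property studied in [3]. At $r=r^k$, put $\hat s:=s+\nu t-\Phi/2$ and $\hat t:=t+\nu s-\Phi/2$. The definition of $\Phi$ gives $\hat s,\hat t>0$ and $\hat s_i\hat t_i=w_i+\nu$. For $i\in P$, the arithmetic-geometric mean inequality gives $s_i^*\hat t_i+t_i^*\hat s_i\ge2w_i$. Consequently,

$$(\hat s-s^*)^\top(\hat t-t^*)\le n\nu-\nu\sum_{i\in Z}s_i^*/\hat s_i.$$

(This also justifies inequality (30) of [1], whose printed derivation has a sign slip when $w\ne0$.)

The points $(\hat s,\hat t)$ are bounded. They lie within $O(\nu)$ of $\Gamma$, since $\|G_w(r)\|\le\rho\nu$. By (5), the left-hand side is at least $-O(\nu)$. Hence $\hat s_Z$ is bounded away from zero. It follows that $\Delta_k\to0$ and that all accumulation points of $\{x^k\}$ lie in the interior of a compact interval $\mathcal K\subset D$.

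*Part 2. The steps are bounded below.* By Lemma 2(b) and (c), there is $\bar\gamma>0$ such that every $\gamma\le\bar\gamma$ passes the test (3) for all large $k$. Thus, for some $\tau>0$ and all large $k$,

$$x^{k+1}=x^k+\tau_kd_\Psi(x^k)+o(1),\qquad \tau_k:=\gamma_k\theta_k\in[\tau,1].$$

*Part 3. The sequence converges.* The function $\Psi''$ is convex. After a translation and possibly a reflection, we may assume that $x^*=0$ and that $\Psi''$ is nondecreasing for $x\ge0$. Then $0\le\Psi'(x)\le x\Psi''(x)$ for $x\ge0$. So there are $c\in(0,1)$ and $K>0$ such that, on $\mathcal K$,

$$-x\le d_\Psi(x)\le-cx\quad(x\ge0),\qquad c|x|\le d_\Psi(x)\le K|x|\quad(x\le0).$$

With $x_\pm:=\max\{\pm x,0\}$, it follows that

$$x_-^{k+1}\le(1-c\tau)x_-^k+o(1),\qquad x_+^{k+1}\le(1-c\tau)x_+^k+Kx_-^k+o(1).$$

The first inequality gives $x^k_-\to0$, and the second then gives $x^k_+\to0$. $\square$

## 4. Nonconvergence of Algorithm 1 for Solution Sets of Dimension Two

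A periodic orbit of a smooth map is called *attracting* if the product of the Jacobians along it has spectral radius less than one. By the implicit function theorem, such an orbit persists, with a small displacement, under a $C^1$-small change of the map.

**Proposition 1.** *Let $\theta\in(0,1/2]$ and $\kappa\in(0,1)$. There are $n$, $A\in\Re^{n\times2}$, and $b\in\Re^n$ with the following properties.*

*(a) $D=\{x:Ax+b>0\}$ is nonempty and bounded, and $Ax+b<1$ on $\overline D$.*

*(b) With $\Psi$ given by (7) and $Z=\{1,\dots,n\}$, the map $T(x):=x+\theta d_\Psi(x)$ has an attracting periodic orbit in $D$ whose convex hull has area greater than $\kappa\operatorname{area}(D)$.*

*Proof.* Let $q:=1+\theta/2$ and let $m$ be a large integer. We prescribe the orbit

$$c^j:=(j-m,\ q^{\,j-m}),\qquad j=0,\dots,m,$$

which climbs an exponential curve and then returns to $c^0$ in one step. Put $c^{m+1}:=c^0$ and $h^j:=c^{j+1}-c^j$. Let $e_1,e_2$ be the unit vectors of $\Re^2$, and define the open convex cones

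$$\mathcal N_j:=\{a\in\Re^2:\ a^\top(c^i-c^j)>0\ \text{ for all } i\in\{0,\dots,m\}\setminus\{j\}\}.$$

For a function $F$ that is smooth near the orbit, put

$$E_j(F):=F''(c^j)h^j+\theta F'(c^j),\qquad B_j(F):=(1-\theta)F''(c^j)-F'''(c^j)[h^j].$$

Both expressions are linear in $F$. When $F''$ is positive definite, the damped Newton map $T_F$ is defined by $F''(x)(T_F(x)-x)+\theta F'(x)=0$. Differentiating this identity shows that

$$E_j(F)=0\quad\Longrightarrow\quad T_F(c^j)=c^{j+1},\qquad T_F'(c^j)=F''(c^j)^{-1}B_j(F).\tag{12}$$

Let $\ell$ be an affine function with gradient $a$ that is positive on the orbit, and put $u_j:=a^\top h^j/\ell(c^j)$. Then

$$E_j(-\log\ell)=\frac{u_j-\theta}{\ell(c^j)}\,a,\qquad B_j(-\log\ell)=\frac{1-\theta+2u_j}{\ell(c^j)^2}\,aa^\top.\tag{13}$$

The construction has five parts.

*Part 1. A function whose errors $E_j$ can be cancelled.* Let

$$F_0(x):=-\log x_2+\tfrac12x_1\log q+\tfrac12x^\top Rx,\qquad R:=q\begin{pmatrix}m^{-3/2}&-m^{-1}\\-m^{-1}&m^{-1/2}\end{pmatrix}.$$

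The matrix $R$ is positive semidefinite of rank one, and $F_0''$ is positive definite. Put $y^j:=-E_j(F_0)$. By (13) with $\ell=x_2$,

$$y^j=-\frac\theta2(\log q)\,e_1+\frac{\theta-u_j}{c_2^j}\,e_2-R(h^j+\theta c^j).$$

For $j<m$, we have $u_j=\theta/2$ and $h^j+\theta c^j=(1-\theta(m-j),\ O(1))$. For $j=m$, we have $u_m=q^{-m}-1$ and $h^m+\theta c^m=(-m,\ O(1))$, so that $R(h^m+\theta c^m)=qe_2+O(m^{-1/2})$. Since $(m-j)c_2^j$ is bounded, both cases give

$$y^j=\frac\theta2\left(-\log q+O(m^{-1/2}),\ \ \frac{1+O(m^{-1/2})}{c_2^j}\right),\tag{14}$$

uniformly in $j$. For large $m$, this has three consequences.

(i) *We have $y^j\in\mathcal N_j$ for every $j$.* Indeed,

$$(y^j)^\top(c^{j+i}-c^j)=\tfrac\theta2\big[(1+o(1))(q^i-1)-(\log q+o(1))\,i\big]$$

for $0\le j+i\le m$, where the $o(1)$ terms do not depend on $i$. The right-hand side is convex in the real variable $i$, vanishes at $0$, and is positive at $\pm1$. So it is positive at all nonzero integers.

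(ii) *We have $y_1^m\ne0$, and the quadratic form $B_m(F_0)$ is negative on nonzero vectors orthogonal to $y^m$.* This follows from (14) and the limit $B_m(F_0)\to-(1+\theta)e_2e_2^\top$.

(iii) *The vector $F_0''(c^m)^{-1}y^m$ is a nonzero multiple of $(1,q'/m)$ for some $q'>1$.* The adjugate of $F_0''(c^m)=e_2e_2^\top+R$ maps $y^m$ to

$$\begin{pmatrix}1+qm^{-1/2}&q/m\\ q/m&qm^{-3/2}\end{pmatrix}y^m=y_1^m\begin{pmatrix}1+o(1)\\ (q+o(1))/m\end{pmatrix},$$

and $q>1$.

We now fix $m\ge3$ so that (i)–(iii) hold.

*Part 2. An exact cycle.* For $a^j\in\mathcal N_j$ and $\varepsilon>0$, let

$$F_1(x):=F_0(x)-\varepsilon^2\sum_{j=0}^m\log\big(\varepsilon+(a^j)^\top(x-c^j)\big).$$

By (13),

$$E_j(F_1)=-y^j+\big((a^j)^\top h^j-\theta\varepsilon\big)a^j+O(\varepsilon^2),$$

and this expression is smooth in $(\varepsilon,a^0,\dots,a^m)$ across $\varepsilon=0$. At $\varepsilon=0$, it vanishes for $a^j=y^j/\sqrt{(y^j)^\top h^j}$, which lies in $\mathcal N_j$ by (i). The Jacobian with respect to $(a^j)_j$ is then block diagonal, with nonsingular blocks $((a^j)^\top h^j)I+a^j(h^j)^\top$. For small $\varepsilon>0$, the implicit function theorem gives nearby $a^j\in\mathcal N_j$ for which all $E_j(F_1)$ vanish and this Jacobian remains nonsingular.

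Write $H_j:=F_1''(c^j)$, $B_j:=B_j(F_1)$, and $a:=a^m$. Then

$$H_m=F_0''(c^m)+aa^\top+O(\varepsilon^2),$$

$$B_m=B_m(F_0)+\Big(1-\theta+\frac{2a^\top h^m}{\varepsilon}\Big)aa^\top+O(\varepsilon^2).$$

As $\varepsilon\to0$, we have $(B_m)_{11}\to+\infty$. By (ii), $B_m$ remains negative in the direction orthogonal to $a$. The line spanned by $B_me_1$ tends to that spanned by $y^m$. Also, $(H+aa^\top)^{-1}a$ is parallel to $H^{-1}a$ for every positive definite $H$. Using (iii), we can therefore fix $\varepsilon$ so that

$$(B_m)_{11}>0,\qquad \det B_m<0,\qquad H_m^{-1}B_me_1\ \text{is parallel to}\ v:=(1,q'/m),\tag{15}$$

with a possibly different $q'>1$.

*Part 3. Matrices that stabilize the cycle.* Let $\mathcal S_j$ be the set of finite sums of matrices $aa^\top$ with $a\in\mathcal N_j$, including the zero matrix. We choose $S_j\in\mathcal S_j$ so that the product $J_m\cdots J_0$ of the matrices

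$$J_j:=H_j^{-1}(B_j+S_j)$$

is nilpotent.

Take $S_j:=0$ for $2\le j<m$. Since $-e_2\in\mathcal N_m$, (15) allows the choice

$$S_m:=-\frac{\det B_m}{(B_m)_{11}}\,e_2e_2^\top.$$

The matrix $B_m+S_m$ is singular and has first column $B_me_1$. Hence $J_m=v\chi^\top$ for some vector $\chi$. The only possibly nonzero eigenvalue of $J_m\cdots J_0$ is then

$$\lambda^\top(B_0+S_0)v,\tag{16}$$

where

$$\lambda:=H_0^{-1}(B_1+S_1)\mu,\qquad \mu^\top:=\chi^\top J_{m-1}\cdots J_2H_1^{-1}.$$

If $\mu=0$, take $S_0=S_1=0$. Otherwise, the vectors $(a^\top\mu)a$ with $a\in\mathcal N_1$ fill a set with nonempty interior. We can thus choose $S_1$ so that $\lambda$ is not a multiple of $v$. Equivalently, $\lambda^\top v^\perp\ne0$ for $v^\perp:=(1,-m/q')$.

By convexity, $q^{j-m}-q^{-m}\le j/m$. Hence

$$(v^\perp)^\top(c^j-c^0)\ge j(1-1/q')>0\qquad(1\le j\le m),$$

so $v^\perp\in\mathcal N_0$. For every small $\beta>0$, the vectors $a_\pm:=v^\perp\pm\beta v$ also lie in $\mathcal N_0$, and

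$$a_\pm a_\pm^\top v=\beta\|v\|^2(\beta v\pm v^\perp).$$

Given $\alpha\in\Re$, take $\beta$ so small that also $\beta|\alpha|<1$. A positive combination $S_0$ of the two matrices $a_\pm a_\pm^\top$ then satisfies $S_0v=v+\alpha v^\perp$. Since $\lambda^\top v^\perp\neq0$, a suitable $\alpha$ makes (16) zero.

*Part 4. An attracting cycle.* For each summand $aa^\top$ of each $S_j$, add to $F_1$ the term

$$-\tfrac12\varepsilon_1^3\log\big(\varepsilon_1+a^\top(x-c^j)\big),$$

where $\varepsilon_1>0$ is small and $\varepsilon$ stays fixed. By (13), this changes $B_j$ by $aa^\top+O(\varepsilon_1)$. It changes all the $E_i$, all the Hessians on the orbit, and the other $B_i$ by $O(\varepsilon_1)$.

Because the Jacobian in Part 2 is nonsingular, an $O(\varepsilon_1)$ change of $a^0,\dots,a^m$ restores the equations $E_i=0$. Call the resulting function $F_2$. By (12), the points $c^j$ form a periodic orbit of $T_{F_2}$, and $T_{F_2}'(c^j)\to J_j$ as $\varepsilon_1\to0$. The orbit is therefore attracting for small $\varepsilon_1$.

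*Part 5. Passage to the form (7).* The attracting orbit survives $C^3$-small changes of the function near the orbit. We make three such changes.

First, replace the linear and quadratic terms by logarithms. For a linear function $\ell$, as $\beta\downarrow0$,

$$-\beta^{-1}\log(1-\beta\ell)\to\ell,\qquad -\beta^{-2}\big[\log(1-\beta\ell)+\log(1+\beta\ell)\big]\to\ell^2$$

in $C^3$ on bounded sets. Second, add with tiny coefficients the logarithmic barriers of the edges of a slight enlargement of $\operatorname{conv}\{c^j\}$. This makes the domain bounded and secures the area ratio. Third, make the coefficients of all logarithms rational.

Multiplying the function by a positive integer does not change its Newton map. After repeating terms, we therefore have a function $F=-\sum_{i=1}^n\log\ell_i$ with an attracting orbit of the required size. Finally, put $(Ax+b)_i:=\beta\ell_i(x)$. Then

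$$\Psi=F+\tfrac12\beta^2\sum_i\ell_i^2+\text{constant},$$

and (a) and (b) hold for small $\beta>0$. $\square$

We now transfer this orbit to Algorithm 1.

**Theorem 2.** *Let $\eta\in(0,1]$ and $\kappa\in(0,1)$. There exist*

- *a problem (1) satisfying Assumption 1, with $w=0$ and $N$ symmetric, whose solution set is a bounded two-dimensional polygon,*
- *an open set $\mathcal U\subset\Re^{2n}$ that meets the graph of $f$, and*
- *a number $\varepsilon_0>0$,*

*with the following property. For all $\delta$, $\sigma$, and $M$, there is $\bar\nu>0$ such that the statements below hold whenever $(s^0,t^0)\in\mathcal U$, $0<\nu_0\le\bar\nu$, and $\rho=\|G_w(r^0)\|/\nu_0$.*

*(a) Suppose that $\eta_0$ and all parameters freely chosen in Step 3 lie within $\varepsilon_0$ of $\eta$. Then $\{(s^k,t^k)\}$ does not converge. The convex hull of its accumulation points has at least $\kappa$ times the area of the solution set.*

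*(b) Suppose that the monotone version is used, or that $\eta_k\le\varepsilon_0$ for all $k$. Then $(s^k,t^k)\to z(x^*)$.*

*In both cases, $\gamma_k=1$ and $\|G_w(r^k)\|\le(2/3)^k\|G_w(r^0)\|$ for all $k$.*

*Proof.* Apply Proposition 1 with $\theta:=\eta^2/(1+\eta^2)$, and denote the attracting orbit again by $c^0,\dots,c^m$. Let $\Pi$ be the orthogonal projector onto $\ker A^\top$, and put

$$f(s):=2\Pi(s-b),\qquad w:=0.$$

With $s^*:=Ac^0+b>0$, the pair $(s^*,0)$ is a solution, so Assumption 1 holds. In the notation of Section 2, $z(x)=(Ax+b,0)$.

Choose norms at the points of the orbit in which each $T'(c^j)$ is a strict contraction. Closed balls $\mathcal B_j\subset D$ of a common small radius around the $c^j$ then satisfy

$$T(\mathcal B_j)\subset\operatorname{int}\mathcal B_{j+1},\tag{17}$$

with indices taken cyclically. We take them so small that any choice of one point from each ball has a convex hull of area at least $\kappa\operatorname{area}(D)$. Let $\bar\Psi$ be the maximum of $\Psi$ on these balls, and put

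$$\mathcal K_1:=\{\Psi\le\bar\Psi+1\},\qquad \mathcal K:=\{\Psi\le\bar\Psi+2\}.$$

*Part 1. The first iteration.* Let $v:=s^0-t^0>0$. The choice of $\rho$ gives $\theta_0=1$ and $d\nu_0=0$. The full Newton point lies on the graph of $f$, so it has the form

$$t^+=\nu_0\lambda,\qquad s^+=Ax^++b+\nu_0\lambda/2,\qquad \lambda\in\ker A^\top.$$

After division by $\nu_0$, equation (10) is a linear system for $(x^+,\lambda)$ whose coefficients are smooth across $\nu_0=0$. At $\nu_0=0$, it reads

$$\lambda+\operatorname{diag}(1+v^{-2})(Ax^++b)=2/v.\tag{18}$$

This system is nonsingular, because $A^\top\operatorname{diag}(1+v^{-2})A$ is positive definite.

Since $0<s^*<1$, there is a vector $\tilde v>1$ with $2\tilde v/(1+\tilde v^2)=s^*$. For $v=\tilde v$, the solution of (18) is $(c^0,0)$. The matrix $I-2\Pi$ is invertible, so there is a pair $(\tilde s,\tilde t)$ with $\tilde t=f(\tilde s)$ and $\tilde s-\tilde t=\tilde v$. Moreover, $\tilde t\ne0$. Otherwise $(\tilde v,0)$ would be a solution, contrary to Proposition 1(a).

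Let $\mathcal U$ be a small open ball around $(\tilde s,\tilde t)$ on whose closure $s^0>t^0$, $t^0\ne0$, and the solution of (18) has $x^+\in\operatorname{int}\mathcal B_0$. All estimates below are uniform on $\mathcal U$. For small $\nu_0$,

$$x(r^0+dr^0)\in\mathcal B_0,\qquad \Delta(r^0+dr^0)=O(\nu_0),\qquad \|G_w(r^0+dr^0)\|=O(\nu_0).$$

By (8), $C^0\ge2\|t^0\|-O(\nu_0)$ is bounded away from zero. Hence $\gamma_0=1$ and $1/\rho=O(\nu_0)$.

*Part 2. The later iterations.* After a unit step, $\nu_{k+1}=C^k/\rho$. By (4),

$$\theta_{k+1}=\frac{C^{k+1}}{C^k}=\frac{\zeta_{k+1}+\|G_w(r^{k+1})\|/C^k}{1+\zeta_{k+1}}.$$

Fix a sufficiently large constant $K$, and let $\nu_0$ be small. Suppose that

$$\Delta_k\le K\nu_0,\qquad x^k\in\mathcal K_1,\qquad x^k+\theta_kd_\Psi(x^k)\in\mathcal K_1.\tag{19}$$

Lemma 2(b) gives $x(r^k+dr^k)\in\mathcal K$. Lemma 2(c) then gives $\|G_w(r^k+dr^k)\|=O(\nu_0)C^k$, so $\gamma_k=1$. Also, $\Delta_{k+1}=O(\nu_0+K^2\nu_0^2)\le K\nu_0$, and

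$$x^{k+1}=x^k+\theta_kd_\Psi(x^k)+O(\Delta_k),\tag{20}$$

$$\theta_{k+1}=\frac{C^{k+1}}{C^k}=\frac{\zeta_{k+1}}{1+\zeta_{k+1}}+O(\nu_0)\le\frac23.\tag{21}$$

By Part 1, (21) holds for $k=0$ as well, and $\Delta_1\le K\nu_0$. In Parts 3 and 4 we verify the two inclusions in (19) by induction. This also proves the last sentence of the theorem.

*Part 3. Proof of (a).* Take $\varepsilon_0<\eta$. By Lemma 1(b) and (21), as long as the induction runs,

$$\theta_k=\begin{cases}\theta+O(\varepsilon_0+\nu_0),&k\equiv1\pmod{M+3},\\ O(\nu_0),&\text{for all other }k\ge1.\end{cases}$$

Suppose that $k\equiv1\pmod{M+3}$ and $x^k\in\mathcal B_j$. Iteration $k$ moves $x^k$ to $T(x^k)+O(\varepsilon_0+\nu_0)$, and each of the next $M+2$ iterations moves it by $O(\nu_0)$. Choose first $\varepsilon_0$ and then $\bar\nu$ small compared with the margin in (17). Then (19) holds at each of these iterations in turn, and

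$$x^{k+1},\dots,x^{k+M+3}\in\mathcal B_{j+1}.$$

Since $x^1\in\mathcal B_0$, the sequence visits the balls cyclically forever. By Lemma 2(a), $\Delta_k\to0$. Hence $\{(s^k,t^k)\}$ has an accumulation point in every $z(\mathcal B_j)$, which proves (a).

*Part 4. Proof of (b).* Put $W:=\Psi-\Psi(x^*)$. Taylor's formula and strong convexity give $\bar\tau,c>0$ such that

$$W(x+\tau d_\Psi(x))\le(1-c\tau)W(x)\qquad(x\in\mathcal K,\ 0\le\tau\le\bar\tau).$$

For small $\varepsilon_0$ and $\nu_0$, (21) gives $1/\rho\le\theta_k\le\varepsilon_0^2+O(\nu_0)\le\bar\tau$ for $k\ge1$. So (19) holds as long as $x^k\in\mathcal K_1$, and (20) yields

$$W(x^{k+1})\le(1-c/\rho)W(x^k)+O(\Delta_k).\tag{22}$$

By (19), (21), and Lemma 2(a), $\Delta_k=O(\min\{\nu_0,(2/3)^k\})$. The sum of these bounds over $k\ge1$ tends to zero with $\nu_0$. Since $\Psi(x^1)\le\bar\Psi$, the sequence never leaves $\mathcal K_1$ when $\bar\nu$ is small. Now (22) gives $W(x^k)\to0$, and hence $(s^k,t^k)\to z(x^*)$. $\square$

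The particular schedule of the mixed line search is not essential. For $\theta\in(0,1/2]$, the proof of (a) also applies to the averaged rule $C^{k+1}:=\theta C^k+(1-\theta)\|G_w(r^{k+1})\|$. This is (4) with $\zeta_k\equiv\theta/(1-\theta)$, and every iteration then advances to the next ball. Some zero entries of $w$ are unavoidable in any such example, because a monotone problem with $w>0$ has at most one solution.

## 5. Conclusions

Under Assumption 1, Algorithm 1 always converges when the solution set has dimension at most one. In dimension two, no positive constant averaging parameter guarantees convergence. The subsequential form of the theorem of Jiang and Huang is therefore necessary already for symmetric linear problems, even along runs with unit steps and geometrically decreasing residuals.

The number of variables in our example depends on $\eta$ and $\kappa$, and we have not tried to make it small. Theorem 2(a) concerns averaging parameters that stay near a positive constant. It does not cover the decaying rule in the experiments of [1]. Whether the monotone version converges under Assumption 1 from every starting point and for every admissible $\rho$ is not decided here.
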